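# Bounding the number of model updates in certified reduced-order receding horizon control of time-varying parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study receding horizon control (RHC) of linear time-varying parabolic equations with a convex, possibly non-smooth control cost. The controls are computed from an adaptively refined Galerkin reduced-order model (ROM). Azmi, Kartmann and Volkwein showed that such a scheme can reach any performance level below that of full-order RHC. Their theorem bounds neither the reduced dimension nor the number of model updates, each of which requires full-order solves. We modify the scheme, retain their suboptimality and exponential stability estimates, and bound both quantities. Let $\varepsilon$ be the permitted loss of performance. If some $n$-dimensional space, compatible with a fixed multilevel splitting, approximates the full-order optimal trajectories along the closed loop accurately enough, then at most $n\log_2(C/\varepsilon^2)$ updates occur. Under a pointwise compactness condition on the coefficients, the number of updates on $(0,\infty)$ and the reduced dimension are bounded independently of the initial state. An example satisfying this condition shows that the original acceptance test can force infinitely many updates, whichever refinement rule is used.

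## 1. Introduction

Receding horizon control turns open-loop optimization into feedback. At each sampling instant a finite-horizon problem is solved, and the first piece of its solution is applied to the system. For long horizons, the finite-horizon value function decreases in each step by a fixed fraction $\alpha$ of the cost incurred. This gives stability and a cost within the factor $1/\alpha$ of the infinite-horizon optimum [3, 14].

For partial differential equations, one would like to solve the open-loop problems with a ROM in place of the full-order model (FOM). A certified scheme accepts a reduced control when an error estimator confirms a sufficient decrease. Otherwise it updates the ROM with full-order solutions. The savings therefore depend on how often updates occur and on how large the ROM becomes.

The main theorem of Azmi, Kartmann and Volkwein [2, Thm. 4.4] treats linear time-varying parabolic equations. For $\tilde\alpha<\alpha$, and under a consistency assumption on the ROM, it provides for each step a reduced space that passes the test. The resulting control is exponentially stabilizing and has performance $\tilde\alpha$. The theorem allows an update at every step and unbounded dimensions, although two updates sufficed in the experiments of [2]. In this paper we obtain the same closed-loop guarantees, for a modified scheme, together with bounds on the total refinement effort.

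### 1.1. Related Works

Certification of reduced RHC through estimates of the value function was developed by Dietze and Grepl [10] for autonomous discrete-time problems with a basis built offline. The adaptive continuous-time scheme is due to [2]. Azmi, Frei and Sauer [1] compare fixed and updated spaces obtained by proper orthogonal decomposition (POD) numerically for the Navier–Stokes equations. Moldenhauer et al. [17] prove horizon-uniform guarantees for a given surrogate of a finite-dimensional system with small model mismatch. To our knowledge, the total number of refinements of a certified scheme on an infinite time interval has not been bounded before.

Several ingredients of our analysis are known in other settings. Transferring slack between the decrease conditions of different steps appears in [13, 18]. Our estimator follows the dual-weighted approach of [4], as does that of [2]. Tantardini and Veeser [19] showed that quasi-optimality of parabolic Galerkin methods depends on the stability of the $L^2$-projection in the energy norm, which motivates our choice of spaces. Time derivatives as snapshots go back to [16], and the bulk criterion to [11].

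Our counting argument adapts the volume estimates for greedy methods in [5, 9]. See [15] for the POD-greedy method and [6] for online low-rank approximation. Greedy methods select a nearly worst snapshot from a known set, whereas here the closed loop dictates the snapshots.

### 1.2. Contributions

Throughout, full-order RHC is assumed to satisfy the decrease condition with parameter $\alpha$, as in [2].

1. We give a certified scheme with the suboptimality and stability guarantees of [2, Thm. 4.4], without a consistency assumption; see Theorem 4.3(i). Its test has a tolerance proportional to the squared norm of the preceding state, and its spaces respect a multilevel splitting. The first two steps use the FOM.

2. With no further assumption on the system, we compare the scheme with every fixed multilevel space that is sufficiently accurate in hindsight. The number of updates and the reduced dimension exceed the dimension of that space by at most logarithmic factors; see Theorem 4.3(ii).

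3. Under a compactness condition that requires no regularity in time, refinement stops after finitely many updates, with bounds independent of the initial state; see Theorem 4.3(iii). The condition covers the whole class of examples in [2, Sec. 5]. Corollary 4.5 gives explicit bounds when only lower-order terms depend on time.

4. We show that the acceptance tests of [2] do not have this property, even for a periodic system that alternates between two operators; see Proposition 4.6.

### 1.3. Outline

Section 2 collects the facts needed about the FOM. Section 3 develops the estimator, the reduced spaces and the refinement rule. Section 4 contains the algorithm, the main theorem and the counterexamples. Section 5 applies the results to convection-diffusion-reaction equations. The approximation estimates are proved in Appendix A.

### 1.4. Notation and preliminaries

Let $V\hookrightarrow H\hookrightarrow V'$ be real separable Hilbert spaces with dense compact embeddings, scaled so that $|v|_H\le|v|_V$. The Riesz map $A_0:V\to V'$ has an $H$-orthonormal basis of eigenfunctions with eigenvalues $1\le\mu_1\le\mu_2\le\dots$. We write $E_\Lambda$ for the span of those with $\mu_i\le\Lambda$, and $P_\Lambda$ for the associated spectral projection.

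For a finite-dimensional space $Z\subset V$, the projection $\Pi_Z:V'\to Z$ is defined by $(\Pi_Zf,v)_H=\langle f,v\rangle$ for all $v\in Z$. We set $\Pi_V=I$ and $U=\mathbb R^m$.

On the time interval under consideration, $\|\cdot\|_X$ denotes the norm of $L^2(X)$. The state space is $\mathscr Y=L^2(V)\cap H^1(V')$, with $|y|_{\mathscr Y}^2=\|y\|_V^2+\|\partial_ty\|_{V'}^2$.

Unless stated otherwise, $c,C>0$ depend only on the quantities $\eta_V,\eta_H,|A|_{L^\infty},|B|_{L^\infty},\lambda,\delta,T$ introduced below.

## 2. The full-order model and its performance parameter

Consider
$$
\partial_ty+A(t)y=B(t)u,\qquad y(t_{\rm in})=y_{\rm in}\in H. \tag{1}
$$
We use the standing assumptions of [2].

**Assumption 2.1.** We have $A\in L^\infty(0,\infty;\mathcal L(V,V'))$ and $B\in L^\infty(0,\infty;\mathcal L(U,V'))$. For some $\eta_V>0$ and $\eta_H\ge0$,
$$\langle A(t)v,v\rangle\ge\eta_V|v|_V^2-\eta_H|v|_H^2\qquad(v\in V,\ t\ge0).$$

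**Assumption 2.2.** The stage cost is $\ell(y,u)=\frac12|y|_H^2+h(u)$, where $h(u)=\frac\lambda2|u|_U^2+g(u)$ and $\lambda>0$. The function $g:U\to[0,\infty]$ is convex and lower semicontinuous, with $g(0)=0$.

For $T\in(0,\infty]$, set
$$
J_T(u;t_{\rm in},y_{\rm in})=\int_{t_{\rm in}}^{t_{\rm in}+T}\ell(y(t;u),u(t))\,dt,\qquad
V_T(t_{\rm in},y_{\rm in})=\inf_uJ_T(u;t_{\rm in},y_{\rm in}),
$$
and write $V_\infty(y_0)=V_\infty(0,y_0)$. From now on we fix $0<\delta<T<\infty$ and put $t_k=k\delta$ and $t_+=t_{\rm in}+\delta$.

The finite-horizon problem has a unique solution. It is characterized by (1) together with
$$
-\partial_tp+A'p=y,\qquad p(t_{\rm in}+T)=0,\qquad -B'p\in\partial h(u)\quad\text{a.e.} \tag{2}
$$

Let $Z=V$ or let $Z\subset V$ be finite-dimensional. Every $Z$-valued solution of $\partial_te+Ae=f$ in $Z'$ satisfies
$$
\tfrac{d}{dt}|e|_H^2+\eta_V|e|_V^2\le2\eta_H|e|_H^2+\eta_V^{-1}|f|_{V'}^2. \tag{3}
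$$
On intervals of length at most $T+\delta$, Gronwall's lemma gives
$$
\|e\|_V\le C_0\big(|e(t_{\rm in})|_H^2+\|f\|_{V'}^2\big)^{1/2},\qquad
C_0=e^{\eta_H(T+\delta)}\max\{\eta_V^{-1/2},\eta_V^{-1}\}, \tag{4}
$$
and a similar bound for $\sup_t|e(t)|_H$. The same estimates hold for adjoint equations.

Take $f=Bu$ in (3), multiply by $(t-t_{\rm in})/\delta$, and integrate. This gives the final-time estimate of [2, Lem. 2.5] in the form
$$
|y(t_+;u)|_H^2\le C_\delta J_\delta(u;t_{\rm in},y_{\rm in}),\qquad
C_\delta=\max\Big\{4\eta_H+\frac2\delta,\ \frac{2|B|_{L^\infty}^2}{\lambda\eta_V}\Big\}. \tag{5}
$$

**Definition 2.3.** A number $\alpha\in(0,1)$ is *admissible* if, for all $(t_{\rm in},y_{\rm in})$, the inequality
$$
\alpha J_\delta(u;t_{\rm in},y_{\rm in})+V_T(t_+,y(t_+;u))\le J_T(u;t_{\rm in},y_{\rm in}) \tag{6}
$$
holds for the optimal control $u$. It is *strongly admissible* if (6) holds for every control.

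Admissibility is the decrease condition of [2, Prop. 2.8], on which [2, Thm. 4.4] rests. The stabilizability hypothesis of [2] also yields the strong form.

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $V_S(t,y)\le\gamma|y|_H^2$ for some $\gamma>0$, all finite $S$, and all $t,y$. Then every positive $\alpha\le1-2\gamma^2C_\delta/(T-\delta)$ is strongly admissible.*

*Proof.* Let $J_T(u)<\infty$ and $y_+=y(t_+;u)$. The optimal state from $(t_+,y_+)$ with horizon $T-\delta$ has squared norm at most $2\gamma|y_+|_H^2/(T-\delta)$ at some time. Follow this state up to that time and then optimize again. By (5),
$$
V_T(t_+,y_+)\le V_{T-\delta}(t_+,y_+)+\frac{2\gamma^2}{T-\delta}|y_+|_H^2
\le J_T(u)-J_\delta(u)+(1-\alpha)J_\delta(u).\qquad\square
$$

## 3. Reduced-order modeling for one RHC step

Assumptions 2.1 and 2.2 hold throughout this section. Fix $(t_{\rm in},y_{\rm in})$, a number $\alpha\in(0,1)$, and a finite-dimensional space $Z\subset V$.

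The ROM is the Galerkin projection of (1) onto $Z$, with initial value $\Pi_Zy_{\rm in}$. Its value function is $V_T^r$, and its optimality system is the projection of (1) and (2). Let $w=\alpha$ on $(t_{\rm in},t_+)$ and $w=1$ afterwards. One step uses the following reduced quantities.

- The triple $(y^r,u^r,p^r)$ is optimal on $(t_{\rm in},t_{\rm in}+T)$.
- The pair $(z^r,v^r)$ equals $(y^r,u^r)$ up to $t_+$. On $(t_+,t_++T)$ it is the reduced optimal pair starting from $y^r(t_+)$.
- The $Z$-valued function $q^r$ solves $-\partial_tq^r+A'q^r=wz^r$ in $Z'$ on $(t_{\rm in},t_++T)$, with $q^r(t_++T)=0$.

For $Z=V$ we denote these objects by $\bar y,\bar u,\bar p,\bar z,\bar v,\bar q$. Comparison with the zero control bounds all the controls by $C|y_{\rm in}|_H$ in $L^2(U)$. By (3), the states and adjoints obey the same bound in $L^2(V)\cap L^\infty(H)$, uniformly in $Z$.

### 3.1. A posteriori estimation of the decrease

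The margin achieved by $u^r$ in the full system, and its reduced approximation, are
$$
\begin{aligned}
\Gamma&=V_T(t_{\rm in},y_{\rm in})-V_T(t_+,y(t_+;u^r))-\alpha J_\delta(u^r;t_{\rm in},y_{\rm in}),\\
\Gamma^r&=V_T^r(t_{\rm in},y_{\rm in})-\int_{t_{\rm in}}^{t_++T}w\,\ell(z^r,v^r)\,dt.
\end{aligned}
$$
Define the residuals
$$
\mathcal R_z=Bv^r-Az^r-\partial_tz^r,\qquad \mathcal R_q=wz^r-A'q^r+\partial_tq^r.
$$
Define $\mathcal R_y$ and $\mathcal R_p$ in the same way from $(y^r,u^r,p^r)$, with weight one. Our estimator is
$$
\Delta=C_*\Big(2|y_{\rm in}-\Pi_Zy_{\rm in}|_H^2+\sum_{s\in\{y,p,z,q\}}\|\mathcal R_s\|_{V'}^2\Big),\qquad
C_*=C_0+\frac{C_0^2}2\Big(1+\frac{|B|_{L^\infty}^2}\lambda\Big).
$$

**Theorem 3.1 (Estimator for the margin).** *For every finite-dimensional $Z\subset V$,*
$$
|\Gamma-\Gamma^r|\le\Delta,\qquad J_T(u^r;t_{\rm in},y_{\rm in})-V_T(t_{\rm in},y_{\rm in})\le2\Delta.
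$$

*Proof.* Consider controls $v$ on $(t_{\rm in},t_++T)$ that agree with $v^r$ before $t_+$. Put
$$
\Psi(v)=\int w\,\ell(y(v),v)\,dt,\qquad \Psi^r=\int w\,\ell(z^r,v^r)\,dt,
$$
and let $R_2^2=|y_{\rm in}-\Pi_Zy_{\rm in}|_H^2+\|\mathcal R_z\|_{V'}^2+\|\mathcal R_q\|_{V'}^2$.

The error $e=y(v)-z^r$ solves $\partial_te+Ae=B(v-v^r)+\mathcal R_z$. Hence (4) gives
$$\|e\|_V\le C_0\big(R_2+|B|_{L^\infty}\|v-v^r\|_U\big).$$
Both $\mathcal R_z$ and $e(t_{\rm in})$ annihilate $Z$. Testing the error equation with $q^r$ and integrating by parts therefore yields
$$
\Psi(v)-\Psi^r=\int\Big(\langle\mathcal R_q,e\rangle+\tfrac w2|e|_H^2+\big[w\,(h(v)-h(v^r))+(B'q^r,v-v^r)_U\big]\Big)dt.
$$
The bracket vanishes before $t_+$. After $t_+$ it is at least $\frac\lambda2|v-v^r|_U^2$, because there $w=1$ and $-B'q^r\in\partial h(v^r)$.

Young's inequality now bounds $\Psi(v)$ from below, and the choice $v=v^r$ gives an upper bound:
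$$
\Psi^r-C_*R_2^2\le\inf_v\Psi(v)\le\Psi(v^r)\le\Psi^r+C_*R_2^2. \tag{7}
$$
Here $\inf_v\Psi(v)=\alpha J_\delta(u^r)+V_T(t_+,y(t_+;u^r))$.

Repeat the argument for $(y^r,u^r,p^r)$, with weight one and unrestricted controls. With $R_1$ defined from $\mathcal R_y$ and $\mathcal R_p$, we obtain
$$
V_T^r-C_*R_1^2\le V_T\le J_T(u^r)\le V_T^r+C_*R_1^2
$$
at $(t_{\rm in},y_{\rm in})$. Since $\Delta=C_*(R_1^2+R_2^2)$, both claims follow. $\square$

### 3.2. Properties of graded ROMs

To count updates, we must know that a rejection is caused by a poorly approximated snapshot, with constants independent of $Z$. The following spaces have this property.

**Definition 3.2.** For $j\ge0$, let $H_j$ be the span of the eigenfunctions of $A_0$ with eigenvalue in $[4^j,4^{j+1})$, and let $Q_j$ be the projection onto $H_j$. A finite-dimensional space $Z$ is *graded* if $Z=\bigoplus_j(Z\cap H_j)$.

If $Z$ is graded, then $\Pi_Z$ commutes with every $Q_j$. Its norm on $V$ and on $V'$ is therefore at most $2$. It is also an orthogonal projection for the norm
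$$
|s|_*^2=\sum_{j\ge0}\big(4^j\|Q_js\|_H^2+4^{-j}\|Q_j\partial_ts\|_H^2\big),
$$
which satisfies $\frac12|s|_{\mathscr Y}\le|s|_*\le2|s|_{\mathscr Y}$. We take $\mathcal S=\{\bar y,\bar p,\bar z,\bar q\}$ as snapshots and define
$$
\mathcal E(Z)=\sum_{s\in\mathcal S}|s-\Pi_Zs|_*^2.
$$
Note that $\mathcal E(Z)\le\mathcal E(\{0\})\le C|y_{\rm in}|_H^2$.

**Proposition 3.3 (Efficiency).** *For every graded $Z$,*
$$c\,\mathcal E(Z)\le\Delta\le C\,\mathcal E(Z).$$
*If $\alpha$ is admissible, then $\Gamma^r-\Delta\ge-C|y_{\rm in}|_H\,\mathcal E(Z)^{1/2}$. If $\alpha$ is strongly admissible, then $\Gamma^r-\Delta\ge-C\mathcal E(Z)$.*

*Proof.* **Step 1: comparison of optimal triples.** On an interval $(s_0,s_0+T)$, let $(y,u,p)$ be a full-order optimal triple and $(\hat y,\hat u,\hat p)$ a reduced one. Their initial values may differ. The functions $\xi=\hat y-\Pi_Zy$ and $\pi=\hat p-\Pi_Zp$ satisfy, in $Z'$,
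$$
\partial_t\xi+A\xi=B(\hat u-u)+f,\qquad-\partial_t\pi+A'\pi=\xi+f^*,
$$
where $f=A(y-\Pi_Zy)$ and $f^*=A'(p-\Pi_Zp)$.

Put $D=|\xi(s_0)|_H+\|f\|_{V'}+\|f^*\|_{V'}$. By (3) and the bound for $\Pi_Z$ on $V'$,
$$|\xi|_{\mathscr Y}+|\pi|_{\mathscr Y}\le C\big(D+\|\hat u-u\|_U\big).$$
Strong monotonicity of $\partial h$ gives
$$
\lambda\|\hat u-u\|_U^2\le-\int\langle B(\hat u-u),\pi\rangle\,dt+\int\langle B(\hat u-u),p-\Pi_Zp\rangle\,dt.
$$
After integration by parts, the first term on the right equals
$$
(\xi(s_0),\pi(s_0))_H+\int\big(\langle f,\pi\rangle-\langle f^*,\xi\rangle-|\xi|_H^2\big)dt,
$$
which is at most $CD(D+\|\hat u-u\|_U)$. Young's inequality yields
$$
\|\hat u-u\|_U+|\hat y-y|_{\mathscr Y}+|\hat p-p|_{\mathscr Y}
\le C\big(|\xi(s_0)|_H+|y-\Pi_Zy|_{\mathscr Y}+|p-\Pi_Zp|_{\mathscr Y}\big). \tag{8}
$$
For $Z=V$, the same proof shows that optimal controls depend Lipschitz continuously on the initial value.

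**Step 2: the upper bound.** Apply (8) at $t_{\rm in}$, where $\xi(t_{\rm in})=0$. Then apply it at $t_+$, where the first application bounds the initial error. Next, $\pi=q^r-\Pi_Z\bar q$ solves the reduced adjoint equation with source $w(z^r-\bar z)+A'(\bar q-\Pi_Z\bar q)$ and zero terminal value.

Thus both control errors, and all four trajectory errors in $\mathscr Y$, are at most $C\mathcal E(Z)^{1/2}$. The residuals are bounded linear expressions in these errors. The term $y_{\rm in}-\Pi_Zy_{\rm in}$ is the initial trace of $\bar y-y^r$. Hence $\Delta\le C\mathcal E(Z)$.

**Step 3: the lower bound.** Theorem 3.1 and strong convexity give $\|u^r-\bar u\|_U^2\le4\Delta/\lambda$. By (7), the squared distance from $v^r$ to the minimizer of $\Psi$ has the same bound. By Lipschitz dependence, this minimizer lies within $C\|u^r-\bar u\|_U$ of $\bar v$.

The four error equations therefore have data of size $C\Delta^{1/2}$, and so do their solutions in $\mathscr Y$. Since $\Pi_Z$ gives the best $Z$-valued approximation in $|\cdot|_*$, we obtain $\mathcal E(Z)\le C\Delta$.

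**Step 4: the margin.** Theorem 3.1 gives $\Gamma^r-\Delta\ge\Gamma-2\Delta$. If $\alpha$ is strongly admissible, then $\Gamma\ge V_T-J_T(u^r)\ge-2\Delta$, which proves the last claim.

Suppose that $\alpha$ is admissible. Let $v$ equal $u^r$ before $t_+$ and $\bar v$ afterwards. By (6),
$$
\Gamma\ge\int w\,\big(\ell(\bar z,\bar v)-\ell(y(v),v)\big)dt\ge-C|y_{\rm in}|_H\|u^r-\bar u\|_U.
$$
For the state cost we used (4) and the a priori bounds. For the control cost we used $h(u^r)-h(\bar u)\le(B'p^r,\bar u-u^r)_U$. The claim follows from Step 2 and $\mathcal E(Z)\le C|y_{\rm in}|_H^2$. $\square$

### 3.3. Levelwise POD enrichment

Define the nonnegative trace-class operator
$$
\mathcal C=\sum_{s\in\mathcal S}\sum_{j\ge0}\int\big(4^j\,Q_js\otimes Q_js+4^{-j}\,Q_j\partial_ts\otimes Q_j\partial_ts\big)\,dt
$$
on $H$, where $(a\otimes a)v=(a,v)_Ha$. It leaves each $H_j$ invariant. For graded $Z$ we have $\mathcal E(Z)=\operatorname{tr}((I-\Pi_Z)\mathcal C)$.

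Suppose that $\mathcal E(Z)>0$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $(I-\Pi_Z)\mathcal C(I-\Pi_Z)$. Choose orthonormal eigenvectors $\varphi_i$, each lying in a single level $H_j$. An *enrichment of $Z$ by $\mathcal C$* consists of three operations.

1. Find the least $l_0$ with $\sum_{i\le l_0}\sigma_i\ge\frac12\sum_i\sigma_i$.
2. Find the least $l$ that maximizes $l\sigma_l$ over $l\ge l_0$. It exists because $i\sigma_i\to0$.
3. Replace $Z$ by $Z\oplus\operatorname{span}\{\varphi_1,\dots,\varphi_l\}$.

The new space is graded, and $\mathcal E$ is at least halved. The rule is unchanged if $\mathcal C$ is multiplied by a positive number. The first operation will control the number of enrichments, and the second the dimension.

**Lemma 3.4 (Volume estimate).** *Let $\varphi_1,\dots,\varphi_M\in H$ be orthonormal. Let $x_1,\dots,x_M\in H$ satisfy $(x_i,\varphi_i)_H=1$ and $(x_i,\varphi_j)_H=0$ for $j>i$. Let $W$ have dimension $n\ge1$, and let $D\ge2$. If*
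$$
\sum_i|x_i|_H^2\le MD,\qquad\sum_i|x_i-\Pi_Wx_i|_H^2\le\frac M8,
$$
*then $M\le n\log_2(2D)$.*

*Proof.* We may assume $\kappa=M/n\ge2$. Let $s_1\ge\dots\ge s_M$ be the eigenvalues of the Gram matrix of the $x_i$. Projecting the $x_i$ onto the span of the $\varphi_j$ gives a triangular matrix with unit diagonal, so $\prod_is_i\ge1$.

We have $\sum_is_i\le MD$. The Schmidt–Eckart–Young theorem on best rank-$n$ approximation gives $\sum_{i>n}s_i\le M/8$. Applying the arithmetic-geometric mean inequality to the first $n$ eigenvalues and to the remaining ones, we obtain
$$1\le(\kappa D)^n\,4^{-(M-n)}.$$
Thus $4^{\kappa-1}\le\kappa D\le2^{\kappa-1}D$, which is the claim. $\square$

**Proposition 3.5 (Counting enrichments).** *Let $0<\rho\le1$. Consider successive enrichments in which each operator $\mathcal C$ and the current space $Z$ satisfy*
$$
\operatorname{tr}\mathcal C\le1,\qquad\operatorname{tr}((I-\Pi_Z)\mathcal C)>\rho,\qquad\operatorname{tr}((I-\Pi_W)\mathcal C)\le\theta.
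$$
*Here $W$ is a fixed space of dimension $n\ge1$, and $0<\theta\le\rho/32$.*

*(a) There are at most $n\log_2(8/\rho)$ enrichments.*

*(b) Each enrichment satisfies $l\sigma_l\ge\rho/(4\ln(en))$.*

*(c) If $\theta\le\rho/(32\ln(en))$, at most $n\log_2(8\ln(en)/\rho)$ vectors are added in total.*

*Proof.* It suffices to treat finite sequences. In one enrichment, put $x_i=\mathcal C\varphi_i/\sigma_i$ for $i\le l$. Then $x_i\in\varphi_i+Z$. Hence any selection of the pairs $(x_i,\varphi_i)$, taken from all enrichments in chronological order, has the triangular structure of Lemma 3.4.

The vectors $\psi_i=\sigma_i^{-1/2}\mathcal C^{1/2}\varphi_i$ of one enrichment are orthonormal, and $\sigma_i^{1/2}x_i=\mathcal C^{1/2}\psi_i$. Therefore
$$
\sum_{i\le l}\sigma_i|x_i|_H^2\le1,\qquad\sum_{i\le l}\sigma_i|x_i-\Pi_Wx_i|_H^2\le\theta. \tag{9}
$$

(a) Since $\sum_{i\le l}\sigma_i\ge\rho/2$, some index $i$ satisfies
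$$|x_i|_H^2+\theta^{-1}|x_i-\Pi_Wx_i|_H^2\le4/\rho.$$
Select one such vector from each enrichment and apply Lemma 3.4 with $D=4/\rho$.

(b) The operator $(I-\Pi_Z)\Pi_W\mathcal C^{1/2}$ has rank at most $n$. Its squared Hilbert–Schmidt distance from $(I-\Pi_Z)\mathcal C^{1/2}$ is at most $\theta$. Hence
$$\sum_{i>n}\sigma_i\le\theta. \tag{10}$$
Minimality of $l_0$ gives $\sum_{i\ge l_0}\sigma_i>\rho/2$. By the choice of $l$,
$$
\frac\rho4\le\sum_{i=l_0}^n\sigma_i\le l\sigma_l\sum_{i=1}^n\frac1i\le l\sigma_l\ln(en).
$$

(c) Put $D=4\ln(en)/\rho$. By (b), $1/\sigma_l\le lD$. So (9) gives, for each enrichment,
$$\sum_{i\le l}|x_i|_H^2\le lD,\qquad \sum_{i\le l}|x_i-\Pi_Wx_i|_H^2\le lD\theta\le l/8.$$
Apply Lemma 3.4 to all these vectors together. $\square$

## 4. Suboptimality and update count of the reduced RHC algorithm

Write $y_{rh}$ for the closed-loop state of the full system, $u_{rh}$ for its control, and $y_k=y_{rh}(t_k)$. A subscript $k$ on a quantity from Section 3 refers to $(t_{\rm in},y_{\rm in})=(t_k,y_k)$.

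**Algorithm 1.** The inputs are $T>\delta>0$, numbers $0<\tilde\alpha<\alpha<1$, and $y_0\in H$. Put $\varepsilon=\alpha-\tilde\alpha$ and $Z=\{0\}$.

For $k=0,1$, apply the full-order optimal control on $[t_k,t_{k+1})$. For $k=2,3,\dots$, proceed as follows.

1. Compute $u_k^r$, $\Gamma_k^r$ and $\Delta_k$ with the current space $Z$.
2. If
$$
\Gamma_k^r-\Delta_k\ge-\frac{\varepsilon}{C_\delta}\,|y_{k-1}|_H^2, \tag{11}
$$
apply $u_k^r$ on $[t_k,t_{k+1})$ and pass to the next $k$.
3. Otherwise compute $\mathcal C_k$, unless it is already available. Enrich $Z$ by $\mathcal C_k$ and return to 1.

We call a step $k\ge2$ an *update* if $\mathcal C_k$ is computed. An update costs two full-order optimal control problems and one adjoint solve on a sampling interval. The two initial problems are the ones prescribed for a first update in [2, Lem. 4.8].

All other steps need only reduced solves, the norm and projection of the measured state, and residual norms. For separable coefficients, the residual norms have the usual offline-online decomposition.

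Finite termination of the refinement will follow from the next condition.

**Assumption 4.1.** For every $v\in V$ and $u\in U$, the sets
$$\{A(t)v:t\ge0\},\qquad\{A'(t)v:t\ge0\},\qquad\{B(t)u:t\ge0\}$$
are relatively compact in $V'$.

It holds, in particular, whenever $A(t)$ and $B(t)$ are linear combinations of finitely many fixed operators with bounded measurable coefficients. The next lemma is proved in Appendix A.

**Lemma 4.2 (Uniform approximation of snapshots).** *Let Assumptions 2.1, 2.2 and 4.1 hold. For every $\theta>0$ there is $\Lambda$ such that*
$$\mathcal E_k(E_\Lambda)\le\theta|y_{k-1}|_H^2$$
*at every step $k\ge2$ of every run of Algorithm 1.*

**Theorem 4.3 (Stability, suboptimality and number of updates).** *Let Assumptions 2.1 and 2.2 hold, let $\alpha$ be admissible, and let $0<\tilde\alpha<\alpha$. Put $\tau=\varepsilon^2$. If $\alpha$ is strongly admissible, one may instead put $\tau=\varepsilon$. Then the following statements hold for every $y_0\in H$.*

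*(i) Each step of Algorithm 1 ends after at most $\log_2(C/\tau)$ enrichments, and*
$$
V_\infty(y_0)\le J_\infty(u_{rh};0,y_0)\le\frac1{\tilde\alpha}V_T(0,y_0)\le\frac1{\tilde\alpha}V_\infty(y_0). \tag{12}
$$
*Moreover, there are $\tilde C,\tilde\zeta>0$, independent of $y_0$, such that*
$$
|y_{rh}(t)|_H^2\le\tilde Ce^{-\tilde\zeta t}|y_0|_H^2\qquad(t\ge0). \tag{13}
$$

*(ii) Let $K\in\mathbb N\cup\{\infty\}$. Suppose that a graded space $W$ of dimension $n\ge1$ satisfies*
$$
\mathcal E_k(W)\le c\,\tau\,|y_{k-1}|_H^2\qquad(2\le k<K). \tag{14}
$$
*Then at most $n\log_2(C/\tau)$ updates occur before step $K$. If (14) holds with $c/\ln(en)$ in place of $c$, then throughout these steps*
$$\dim Z\le n\log_2\big(C\ln(en)/\tau\big).$$

*(iii) If Assumption 4.1 also holds, there are finite numbers $M_*$ and $r_*$, independent of $y_0$, such that at most $M_*$ updates occur on $(0,\infty)$ and $\dim Z\le r_*$ at all times.*

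*Proof.* **Consequences of a rejection.** Every applied control is optimal for the FOM or for a ROM. The a priori bounds of Section 3 therefore give
$$
|y_{rh}(t)|_H\le C|y_{k-1}|_H\quad(t_{k-1}\le t\le t_k),\qquad\operatorname{tr}\mathcal C_k\le C_1|y_{k-1}|_H^2. \tag{15}
$$
If $y_{k-1}=0$, all quantities at step $k$ vanish and (11) holds. Otherwise, Proposition 3.3 and (15) show that a failure of (11) implies
$$
\mathcal E_k(Z)>c_1\tau|y_{k-1}|_H^2, \tag{16}
$$
where we may take $c_1\le C_1$. Thus every enrichment satisfies the first two hypotheses of Proposition 3.5, with
$$
\mathcal C=\frac{\mathcal C_k}{C_1|y_{k-1}|_H^2},\qquad\rho=\frac{c_1\tau}{C_1}. \tag{17}
$$

**(i)** Each enrichment at step $k$ at least halves $\mathcal E_k(Z)$. By (15) and (16), there are at most $1+\log_2(1/\rho)$ of them.

Let $I_k$ be the closed-loop cost on $(t_k,t_{k+1})$, and put $I_{-1}=I_{-2}=0$. For $k\ge2$, estimate (5) gives $|y_{k-1}|_H^2\le C_\delta I_{k-2}$. Hence Theorem 3.1 and (11) imply
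$$
V_T(t_{k+1},y_{k+1})+\alpha I_k\le V_T(t_k,y_k)+\varepsilon I_{k-2}.
$$
For $k=0,1$, this inequality follows from admissibility.

Sum over finitely many steps starting at $k$. Absorb the delayed terms using $\alpha-\varepsilon=\tilde\alpha$, and pass to the limit. With $S_k=\sum_{j\ge k}I_j$, we obtain
$$
\tilde\alpha S_k\le V_T(t_k,y_k)+\varepsilon(I_{k-1}+I_{k-2}). \tag{18}
$$
For $k=0$ this is the middle inequality of (12). The other two follow from the definitions and $\ell\ge0$.

For $k\ge2$, comparison with the zero control and (5) give $V_T(t_k,y_k)\le C|y_k|_H^2\le CI_{k-1}$. So (18) yields $\tilde\alpha S_k\le C(S_{k-2}-S_k)$, that is,
$$S_k\le\frac{C}{C+\tilde\alpha}\,S_{k-2}.$$
Also $S_1\le S_0\le C|y_0|_H^2/\tilde\alpha$, and $|y_k|_H^2\le C_\delta S_{k-1}$ for $k\ge1$. Together with (15), this proves (13).

**(ii)** Take $c=c_1/32$. With the normalization (17), parts (a) and (c) of Proposition 3.5 apply to the enrichments made before step $K$. Every update contains at least one enrichment, and the initial space is $\{0\}$. Both bounds follow.

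**(iii)** Lemma 4.2 provides a nonzero graded space $W=E_\Lambda$, independent of $y_0$, that satisfies (14) with $K=\infty$. Let $n=\dim W$. By Proposition 3.5(a), there are at most $M_*=n\log_2(8/\rho)$ enrichments.

Use Lemma 4.2 again to choose a space $W'$, of dimension $n'\ge1$, such that all operators in (17) satisfy
$$\operatorname{tr}((I-\Pi_{W'})\mathcal C)\le\theta':=\frac{\rho}{32\ln(en)}.$$
Suppose that an enrichment adds $l\ge2n'$ vectors. Then (10), applied to $W'$, gives
$$l\sigma_l\le2(l-n')\sigma_l\le2\theta'.$$
This contradicts Proposition 3.5(b) for $W$. Hence we may take $r_*=2n'M_*$. $\square$

**Remark 4.4.** The algorithm does not know $W$, which may be chosen after the run. By Proposition 3.3, condition (14) can be replaced, with a different constant, by the same bound on the estimator $\Delta_k$ computed with $W$.

If $V$ is a finite element space with $j_*$ nonzero levels, every space $W$ lies in the graded space $\bigoplus_jQ_jW$, of dimension at most $j_*\dim W$. Comparing with arbitrary spaces then costs a factor logarithmic in the largest eigenvalue.

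Spectral projections are not essential for Theorem 4.3. Any $H$-orthogonal splitting into finite-dimensional levels with $|v|_V^2\simeq\sum_j4^j|Q_jv|_H^2$ becomes spectral after an equivalent renorming of $V$. Uniformly refined finite element hierarchies provide such splittings [7].

### 4.1. Explicit bounds

In the following result, which is proved in Appendix A, the constants may also depend on the additional structural data.

**Corollary 4.5.** *In the setting of Theorem 4.3, suppose that $\mu_i\ge c_0i^{2/d}$ for some $c_0,d>0$, and that*
$$
A(t)=\nu A_0+N(t),\qquad N,N'\in L^\infty(0,\infty;\mathcal L(V,H)),\qquad B\in L^\infty(0,\infty;\mathcal L(U,H)),
$$
*where $\nu>0$. Put $L=\ln(1/\tau)$ and let $\tau$ be sufficiently small.*

*(a) One may take $M_*\le C\tau^{-d/2}L$ and $r_*\le C\tau^{-d/2}L^{1+d/2}$.*

*(b) Suppose in addition that $N(t)$ lies in the span of finitely many operators $N_\iota$ with $N_\iota,N_\iota'\in\mathcal L(V,H)$, and that the ranges of all $B(t)$ lie in one finite-dimensional space $\mathcal B\subset H$. Then one may take*
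$$M_*,\ r_*\le\exp\big(C\sqrt{L\ln L}\big).$$

### 4.2. The role of the tolerance and of compactness

Both tests in [2], denoted there by $\underline\alpha_k\ge\tilde\alpha$ and $\underline\alpha_k^r\ge\tilde\alpha$, imply
$$
\tilde\alpha J_\delta(u_k^r;t_k,y_k)\le\min\big\{V_T^r(t_k,y_k),\ V_T(t_k,y_k)-V_T(t_{k+1},y_{k+1})\big\}. \tag{19}
$$
The second bound is what they certify. The first holds because their numerators are at most $V_T^r(t_k,y_k)$ and their denominators are at least $J_\delta$.

We show that (19) can prevent the refinement from stopping. The system is a variant of the alternating rotations used by Eden, Kalantarov and Zelik [12] to produce superexponential decay.

Let $H=\ell^2(\mathbb N)$ with basis $(e_j)$, let $A_0e_j=je_j$, and put $\omega=\pi/(2\delta)$. On $(t_k,t_{k+1})$, pair the indices as $(1,2),(3,4),\dots$ for even $k$, and as $(2,3),(4,5),\dots$ for odd $k$. On a pair $(j,j+1)$ set
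$$
A(t)e_j=(j+1)e_j-\omega e_{j+1},\qquad A(t)e_{j+1}=(j+1)e_{j+1}+\omega e_j.
$$
When $e_1$ is unpaired, set $A(t)e_1=e_1$. Choose any constant $B\in\mathcal L(U,H)$, and let $g(u)=\sum_i|u_i|$.

Then $\eta_V=1$ and $\eta_H=0$, and the hypothesis of Lemma 2.4 holds with $\gamma=1/4$. Assumption 4.1 and the structural hypotheses of Corollary 4.5(b) hold as well.

**Proposition 4.6.** *For this system, consider any run that applies, at each step, the reduced optimal control of a finite-dimensional space $Z_k\subset V$ and satisfies (19) for some fixed $\tilde\alpha>0$. If $y_k\ne0$ for all $k$, then $Z_k$ changes infinitely often. The condition $y_k\ne0$ holds for all sufficiently small $y_0\ne0$.*

*Proof.* For the zero control, every reduced adjoint is bounded by $|y_k|_H$ in $H$. Since $\partial h(0)=[-1,1]^m$, the reduced optimal control vanishes whenever $|y_k|_H$ is small, regardless of $Z_k$.

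Summing (19) and using (5) shows that $y_k\to0$. Thus $y_{k+2}=\Phi y_k$ for all large even $k$, where $\Phi$ is the free propagator over one period.

The operator $\Phi$ moves the basis vectors along the chain
$$\dots\to e_6\to e_4\to e_2\to e_1\to e_3\to e_5\to\dots$$
and multiplies $e_j$ by a nonzero factor of modulus at most $e^{-j\delta}$. Hence it is injective, and
$$|\Phi^n|_{\mathcal L(H)}\le e^{-\delta n(n+1)/2}.$$
A sufficiently small initial state evolves freely from the start. Injectivity therefore proves the last assertion.

Suppose now that $Z_k=Z$ for all large $k$. For these $k$, enlarged if necessary so that the control vanishes,
$$
J_\delta(0;t_k,y_k)\ge\frac12\sum_j(y_k,e_j)_H^2\int_0^\delta e^{-2(j+1)t}dt\ge c|y_k|_{V'}^2.
$$
Also $V_T^r(t_k,y_k)\le\frac14|\Pi_Zy_k|_H^2$. By (19), the vectors $\phi_k=y_k/|y_k|_{V'}$ satisfy $\liminf_k|\Pi_Z\phi_k|_H>0$.

On the other hand, $|y_k|_{V'}$ decays faster than every exponential. So $|\Phi\phi_k|_{V'}\to0$ along a subsequence of even indices. Every coordinate of $\phi_k$ then tends to zero along this subsequence, which means $\phi_k\rightharpoonup0$ in $V'$. Since $\Pi_Z:V'\to Z$ is bounded and has finite rank, $\Pi_Z\phi_k\to0$. This is a contradiction. $\square$

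**Remark 4.7.** Assumption 4.1 cannot simply be omitted from Theorem 4.3(iii). On the same spaces, take $B=0$ and $y_0=e_1$. On $(t_k,t_{k+1})$, put $j=k+2$ and
$$A(t)v=A_0v-\sqrt j\,(v,e_1)_H\,e_j.$$
Assumption 2.1 holds with $\eta_V=\frac12$ and $\eta_H=0$, so Lemma 2.4 applies. The constants in this remark depend only on $\delta$.

Direct integration gives $|y(t)|_H\le Ce^{-t}$. On the $k$th interval it also gives
$$\sqrt j\,(y(t),e_j)_H\ge e^{-t}\big(1-e^{-(t-t_k)}\big).$$
For fixed $Z$, we have $\sqrt j\,|(v,e_j)_H|=o(1)|v|_V$ uniformly in $v\in Z$. By (4) and $C_*\ge C_0^2/2$, it follows that for large $k$
$$\Delta_k\ge\tfrac12\|y-y^r\|_V^2\ge ce^{-2t_k}.$$
Since $V^r_{T-\delta}\le V_T^r$, we also have $\Gamma_k^r\le C(1-\alpha)e^{-2t_k}$. Thus (11) would require $c\le C(1-\tilde\alpha)$. For $\tilde\alpha$ close to one and $T$ correspondingly large, every fixed space is eventually rejected.

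## 5. Concrete example

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Take $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $A_0=I-\Delta_x$. Consider
$$
\partial_ty-\nabla\cdot(\kappa\nabla y)+ay+b\cdot\nabla y=\sum_{i=1}^m\mathbf 1_{R_i}u_i
$$
with homogeneous Dirichlet conditions and measurable sets $R_i\subset\Omega$. Assume that $\kappa$, $a$, $b$ and $\nabla\cdot b$ are bounded on $(0,\infty)\times\Omega$, and that $\kappa$ is uniformly positive.

**Lemma 5.1.** *If $\{\kappa(t,\cdot):t\ge0\}$ is relatively compact in $L^1(\Omega)$, then Assumption 4.1 holds. If $\kappa$ is a constant $\nu$, the structural hypotheses of Corollary 4.5(a) hold. Those of Corollary 4.5(b) hold if, in addition, $a(t,\cdot)$ and $b(t,\cdot)$ range over finite-dimensional spaces.*

*Proof.* Fix $v\in V$. Every sequence $\kappa(t_i,\cdot)$ has a subsequence converging almost everywhere. Along it, $\kappa(t_i,\cdot)\nabla v$ converges in $L^2$ by dominated convergence. The functions
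$$av+b\cdot\nabla v,\qquad (a-\nabla\cdot b)v-b\cdot\nabla v$$
are bounded in $H$, which embeds compactly into $V'$. Since $B$ is constant, Assumption 4.1 follows.

For $\kappa=\nu$, the same formulas bound $N=a-\nu+b\cdot\nabla$ and $N'$ from $V$ to $H$. Comparison with a cube containing $\Omega$ gives $\mu_i\ge c_0i^{2/d}$. For the last claim, choose the $N_\iota$ among the values of $N$. $\square$

The case $\kappa=\nu$, with the squared $\ell^1$-norm in the cost, is the example of [2, Sec. 5]. For sufficiently many actuators arranged as there, the hypothesis of Lemma 2.4 holds by [2, Lem. 5.1]; see also [3].

Fix a horizon long enough for Lemma 2.4 to provide a strongly admissible $\alpha$. Algorithm 1 then attains performance $\alpha-\varepsilon$ with $O(\varepsilon^{-d/2}\ln(1/\varepsilon))$ updates in total, uniformly in $y_0$. For separable coefficients, including those used in the experiments of [2], the bound grows more slowly than every positive power of $1/\varepsilon$.

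## 6. Conclusion

The modified scheme retains the closed-loop guarantees of [2], and its refinement effort is controlled, up to logarithmic factors, by the best sufficiently accurate graded space in hindsight. Under Assumption 4.1, it solves only finitely many full-order problems on the whole time axis. Proposition 4.6 shows that this is impossible in general with the earlier tests.

As in [2], the constants grow exponentially with $T$ when $\eta_H>0$. We do not claim that the rates in Corollary 4.5 are optimal, and the scheme has not been tested numerically.

## Appendix A. Uniform approximation of the snapshots

Fix a step $k\ge2$ with $y_{k-1}\ne0$; otherwise all snapshots vanish. Take one of the pairs $(\bar y,\bar p)$ and $(\bar z,\bar q)$. Extend its state backwards to $t_{k-1}$ by the closed-loop state, and divide by $|y_{k-1}|_H$.

The resulting pair $(x,q)$ satisfies
$$
\begin{aligned}
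\partial_tx+Ax&=Bu&&\text{on }(t_{k-1},t_e),\\
-\partial_tq+A'q&=wx&&\text{on }(t_k,t_e),\qquad q(t_e)=0.
\end{aligned}
$$
Here $t_e\le t_{k+1}+T$ and $0\le w\le1$. The a priori bounds give $\|u\|_U+|x|_{\mathscr Y}+|q|_{\mathscr Y}\le C$.

Put $\chi(t)=\min\{1,(t-t_{k-1})/\delta\}$. It suffices to approximate $q$ and a function $\chi^ix$, since $\chi=1$ where the snapshots are defined.

*Proof of Lemma 4.2.* For $X=V$ or $X=V'$, call a bounded family in $L^2(X)$ *tight* if $\|(I-P_\Lambda)f\|_X\to0$ uniformly over the family as $\Lambda\to\infty$. The time intervals may vary within the family.

Families bounded in $L^2(H)$ are tight in $L^2(V')$. By Assumption 4.1, so is the family of all $Bu$. Hence the functions
$$f=\chi Bu+(\chi'+\eta_H\chi)x$$
form a tight family in $L^2(V')$.

We use the classical contraction argument for coercive operators. Put $F(t)=\beta A_0-A(t)-\eta_HI$. Assumption 2.1 gives
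$$|F(t)v|_{V'}^2\le(\beta^2-2\beta\eta_V+C)|v|_V^2.$$
Fix $\beta$ so large that $|F|_{L^\infty}<\beta$.

Let $G_\beta$ be the solution operator of $\partial_t+\beta A_0$ with zero initial value. Its norm from $L^2(V')$ to $L^2(V)$ is at most $1/\beta$. Since $\chi x=G_\beta(f+F\chi x)$, we have
$$\chi x=\sum_{i\ge0}(G_\beta F)^iG_\beta f,$$
and the series converges uniformly over the family.

The operator $G_\beta$ preserves tightness because it commutes with $P_\Lambda$. For $F$, split the argument into its components under $P_{\Lambda'}$ and $I-P_{\Lambda'}$. The second component is uniformly small for large $\Lambda'$. For fixed $\Lambda'$, Assumption 4.1 gives
$$\sup_t|(I-P_\Lambda)F(t)P_{\Lambda'}|_{\mathcal L(V,V')}\to0\qquad(\Lambda\to\infty).$$
Thus $F$ also preserves tightness.

It follows that the functions $\chi x$ are tight in $L^2(V)$. Their derivatives $f+(F-\beta A_0)\chi x$ are then tight in $L^2(V')$.

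For $q$, reverse time and repeat the argument with $A'$ and the source $wx+\eta_Hq$, which is bounded in $L^2(H)$. The equivalence of $|\cdot|_*$ and $|\cdot|_{\mathscr Y}$ completes the proof. $\square$

*Proof of Corollary 4.5.* Let $G$ be the solution operator of $\partial_t+\nu A_0$ with zero initial value, and let $G^*$ be its backward counterpart. Both are bounded from $L^2(V')$ to $\mathscr Y$ and commute with spectral projections. Hence
$$
|(I-P_\Lambda)Gf|_{\mathscr Y}\le C\Lambda^{-1/2}\|f\|_H, \tag{20}
$$
and likewise for $G^*$. With $x_i=\chi^ix$, we have for $i\ge1$
$$
x_i=G\big(\chi^iBu+i\chi'x_{i-1}-\chi Nx_{i-1}\big),\qquad q=G^*\big(wx_{i-1}-N'q\big). \tag{21}
$$

(a) Taking $i=1$ gives $\mathcal E_k(E_\Lambda)\le C\Lambda^{-1}|y_{k-1}|_H^2$. Also $\dim E_\Lambda\le C\Lambda^{d/2}$. Apply Theorem 4.3(ii), with $\Lambda$ a large multiple of $1/\tau$ for the update count, and a large multiple of $L/\tau$ for the dimension.

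(b) We build a comparison space by a recursion of the kind used for bilinear systems [8]. For a finite-dimensional space $\mathcal F\subset H$ and an integer $D\ge1$, define the graded space
$$
\mathcal K(\mathcal F)=E_\Lambda+\operatorname{span}\{A_0^iQ_jf:\ f\in\mathcal F,\ 0\le i,j<D\}.
$$
We claim that, for $f\in L^2(H)$ and $f_0\in L^2(\mathcal F)$,
$$
|(I-\Pi_{\mathcal K(\mathcal F)})Gf|_{\mathscr Y}\le C\Lambda^{-1/2}\|f-f_0\|_H+C(3/5)^D\|f_0\|_H, \tag{22}
$$
and likewise for $G^*$.

The contribution of $f-f_0$ is covered by (20). By the same estimate, the levels $j\ge D$ of $f_0$ contribute at most $C2^{-D}\|f_0\|_H$.

On a level $j<D$, put $m_j=\frac52\,4^j$ and let $G_j$ be the scalar solution operator of $\partial_t+\nu m_j$. On $L^2(H_j)$, the operator $X_j=\nu G_j(m_j-A_0)$ has norm at most $3/5$, and
$$
GQ_jf_0=\sum_{i<D}X_j^iG_jQ_jf_0+GX_j^DQ_jf_0.
$$
The sum takes values in $\mathcal K(\mathcal F)$. By orthogonality of the levels, the remainders together have $\mathscr Y$-norm at most $C(3/5)^D\|f_0\|_H$. This proves (22).

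Now put $W_0=\{0\}$ and
$$
W_i=\mathcal K\Big(\mathcal B+W_{i-1}+\sum_\iota\big(N_\iota W_{i-1}+N_\iota'W_{i-1}\big)\Big).
$$
Let $a_i=|x_i-\Pi_{W_i}x_i|_{\mathscr Y}+|q-\Pi_{W_i}q|_{\mathscr Y}$. Apply (22) to (21), obtaining $f_0$ by replacing $x_{i-1}$ and $q$ with their projections onto $W_{i-1}$. This gives
$$
a_0\le C,\qquad a_i\le C\,i\,\big(\Lambda^{-1/2}a_{i-1}+(3/5)^D\big).
$$
By construction, $\dim W_i\le C\Lambda^{d/2}(CD^2)^i$.

Choose
$$
\ln\Lambda=\sqrt{L\ln L},\qquad i_*=\big\lceil4\sqrt{L/\ln L}\,\big\rceil,\qquad D=\lceil4L\rceil.
$$
For small $\tau$ we have $Ci_*\Lambda^{-1/2}\le\Lambda^{-1/4}\le\frac12$. Therefore
$$a_{i_*}\le C\Lambda^{-i_*/4}+Ci_*(3/5)^D\le C\tau.$$
Thus $W=W_{i_*}$ satisfies $\mathcal E_k(W)\le C\tau^2|y_{k-1}|_H^2$, and its dimension $n$ satisfies $\ln n\le C\sqrt{L\ln L}$.

For small $\tau$ we have $C\tau^2\le c\tau/\ln(en)$. Both bounds in Theorem 4.3(ii) therefore apply with $K=\infty$, and they give the claim. $\square$
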